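# Accuracy of Control in Neyman–Pearson Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neyman–Pearson classifier must keep the accuracy of a prioritized class at a nominal level. The linear classifier obtained by empirical utility maximization (EUM) tends to miss this level. Huang (2026a) traced the shortfall to a term of order $n^{-2/3}$ in a stochastic expansion and proposed a threshold correction. That expansion determines neither the expected accuracy nor the error in the probability of control, and the advantage of the correction for control in probability was left open. Under somewhat stronger regularity conditions, we obtain a uniform expansion of the distribution function of the accuracy. For sufficiently smooth distributions its remainder is $n^{-1/3}$, up to logarithms. The uncorrected classifier misses its nominal control probability by a positive constant times $n^{-1/6}$, and the correction removes this term. The expected accuracies of both classes are determined to within $n^{-5/6}$, and the associated confidence bounds have joint coverage error $n^{-1/3}$, again up to logarithms. We also show that the exponent $1/3$ in the main theorem cannot be increased.

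**KEY WORDS:** Anti-concentration; Coverage error; Cross-audit projection; Cube root asymptotics; Edgeworth expansion; Over-optimism.

## 1. Introduction

A diagnostic test is often acceptable only if its sensitivity reaches a stated level $\rho$, and acceptable tests are then compared by specificity. For a test learned from data, the true sensitivity is random. One may ask that its mean be $\rho$, which is control-in-expectation (CiE), or that it reach $\rho$ with a stated probability $\delta$, which is control-in-probability (CiP).

Order statistics provide finite-sample control when separate data are reserved for the threshold (Tong, Feng and Li, 2018). Empirical utility maximization instead uses all observations for both the feature combination and the threshold. Its classical guarantees involve a relaxed constraint (Scott and Nowak, 2005). For linear classifiers, Huang and Sanda (2022) showed that the estimated combination follows the cube root asymptotics of Kim and Pollard (1990).

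The closest work is Huang (2026a). Theorem 3 there expands the EUM threshold and the resulting accuracies with remainder $o_p(n^{-2/3})$. The second-order term has a weak limit with nonzero mean. The cross-audit projection (CAP) of Huang (2026b) centers this limit and gives the cEUM classifier. The CiP versions, EUM$_{\rm p}$ and cEUM$_{\rm p}$, were both shown to have control probability $\delta+o(1)$. In the simulations reported there with $\delta=0.9$, however, the probability ranged over 60.5–86.1% for the former and 83.1–92.5% for the latter. A theoretical guarantee of this advantage was left open, and the accompanying confidence bounds were justified only to first order.

This article strengthens that theorem to an expansion of the distribution function with a polynomial remainder. The table lists the consequences for smooth distributions, with the combination and threshold fitted at the same level. Here $\psi_0$ is the accuracy of the prioritized class, $\kappa_0$ and $c_\delta$ are positive constants, and $\tilde O$ suppresses logarithms.

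| Quantity | Huang (2026a) | This article |
|---|---|---|
| $E\psi_0-\rho$, EUM | weak limit with negative mean | $-\kappa_0n^{-2/3}+\tilde O(n^{-5/6})$ |
| $E\psi_0-\rho$, cEUM | weak limit with mean zero | $\tilde O(n^{-5/6})$ |
| $\Pr(\psi_0\ge\rho)-\delta$, EUM$_{\rm p}$ | $o(1)$ | $-c_\delta n^{-1/6}+\tilde O(n^{-1/3})$ |
| $\Pr(\psi_0\ge\rho)-\delta$, cEUM$_{\rm p}$ | $o(1)$ | $\tilde O(n^{-1/3})$ |
| Joint coverage error of the accuracy bounds | $o(1)$ | $\tilde O(n^{-1/3})$ |

Two difficulties arise. First, linearizing at the population quantile incurs a remainder of order $n^{-3/4}$ (Kiefer, 1967), which is too large. We linearize at thresholds that depend on the argument of the distribution function. Second, we need a rate of convergence for the expected over-optimism of a multivariate cube root estimator. We derive it from a stability bound for near maximizers and an interpolation between Poisson and Gaussian fields.

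Rates for the law of a cube root estimator itself have been studied by Han and Kato (2022) for isotonic regression and in arXiv:2612.50438 for maximum score. Our target is different, being a root-$n$ quantity with a dependent cube root perturbation. Our use of a soft maximum follows Chatterjee (2005), and our treatment of the third-order term is in the spirit of Chernozhukov et al. (2022). The stability bound adapts the anti-concentration idea of Nazarov (2003) to Poisson counts. Related Gaussian bounds appear in Belloni, Fang and Shen (2024) and Ota (2026).

Throughout, a quantity is *negligible* if it is $O(n^{-a})$ for every $a$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $A_n=\tilde O(a_n)$ if, for some constant $C$, $|A_n|\le a_n\log^Cn$ w.o.p.

Section 2 presents the main theorem and a lower bound. Sections 3 and 4 treat CiE and CiP, and Section 5 discusses limitations. Proofs are in the Appendix.

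## 2. Performance of the EUM and cEUM classifiers: a distributional analysis

Let $M_d\in\mathbb R^k$, $k\ge2$, be the features in class $d=0,1$. A classifier with combination $b$ and threshold $t$ has accuracies
$$\psi_0(t,b)=\Pr(b^\top M_0\le t),\qquad \psi_1(t,b)=\Pr(b^\top M_1>t).$$
For $\rho\in(0,1)$, let $\tau(b)=\inf\{t:\psi_0(t,b)\ge\rho\}$ and $\phi(b)=\psi_1\{\tau(b),b\}$. The oracle combination $\beta$ maximizes $\phi$ over $\|b\|_1=1$.

We observe independent random samples of sizes $n_0$ and $n_1$, with $n=n_0+n_1$. Write $\hat\psi_d$ for the empirical accuracies, and set
$$\hat\tau(b;u)=\inf\{t:\hat\psi_0(t,b)\ge u\},\qquad \hat\phi(b;u)=\hat\psi_1\{\hat\tau(b;u),b\}.$$
To treat CiE and CiP together, we allow a threshold level $\rho_n$ and a fitting level $\rho_n'$. Both are deterministic and equal to $\rho+\tilde O(n^{-1/2})$. Let $\hat\beta$ be any measurable function of the sample with $\|\hat\beta\|_1=1$ and
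$$\hat\phi(\hat\beta;\rho_n')\ge\max_{\|b\|_1=1}\hat\phi(b;\rho_n')-\tilde O(n^{-5/6}).\tag{1}$$
Exact maximizers qualify under any tie-breaking rule. The uncorrected threshold is $\hat\tau=\hat\tau(\hat\beta;\rho_n)$.

For CAP, fix $r\ge1$ and draw $r$ independent uniform splits of the data into halves, stratified by class and as even as possible. Label the halves $j=1,\dots,2r$, and let $j^*$ be the complement of $j$. A subscript $j$ indicates computation on half $j$; in particular, $\hat\beta_j$ satisfies (1) on that half. The corrected threshold of Huang (2026a) is
$$\hat\tau_{\rm c}=\hat\tau-\frac{2^{-2/3}}{2r}\sum_{j=1}^{2r}\{\hat\tau_j(\hat\beta_j;\rho_n)-\hat\tau_{j^*}(\hat\beta_j;\rho_n)\}.\tag{2}$$
Our results and proofs are unchanged if the halves are fitted at level $\rho_n$ rather than $\rho_n'$.

### 2.1 Regularity conditions and limiting constants

Fix a $k\times(k-1)$ matrix $B$ with $(\beta,B)$ nonsingular. Put $Y_d=\beta^\top M_d-\tau(\beta)$ and $X_d=B^\top M_d$.

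**Condition 1 (Sample sizes).** $n_d/n=\pi_d+O(n^{-1/3})$ with $\pi_d>0$, for $d=0,1$.

**Condition 2 (Separation).** For each $\varepsilon>0$ there is $\varepsilon'>0$ such that $\psi_1(t,b)\le\phi(\beta)-\varepsilon'$ whenever $\|b\|_1=1$, $\|b-\beta\|_1\ge\varepsilon$ and $\psi_0(t,b)\ge\rho-\varepsilon'$.

**Condition 3 (Smoothness).** There are $\theta\in(0,1/2]$ and $c>0$ such that, for $d=0,1$:

1. $E\|X_d\|^{2+\theta}<\infty$.
2. On $|y|\le c(1+\|x\|)$, the law of $Y_d$ given $X_d=x$ has a density $p_d(y\mid x)$. On this region, $p_d$ and $\partial_yp_d$ are bounded, and $\partial_yp_d$ is $\theta$-Hölder in $y$, uniformly in $x$.

Let $\nu_d(dx)=p_d(0\mid x)\Pr(X_d\in dx)$. Its total mass $f_d$ is the density of $\beta^\top M_d$ at $\tau(\beta)$.

**Condition 4 (Nondegeneracy).** Both $f_0$ and $f_1$ are positive, $\nu_0$ is not carried by an affine hyperplane, and the Hessian $H$ of $g\mapsto\phi(\beta+Bg)$ at $0$ is negative definite.

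Relative to Huang (2026a), the main additions are the $2+\theta$ moments, the Hölder continuity and the smaller tolerance in (1). We also use a common $B$, quantify the convergence of $n_d/n$, let separation tolerate a small change of level, and state nondegeneracy explicitly.

If both classes have densities and $\phi(\beta)>0$, Condition 2 follows from uniqueness of $\beta$ by compactness. Condition 3 holds with $\theta=1/2$ for finite mixtures of nonsingular normal distributions, and hence in all the simulation scenarios of that paper.

Subtract one constant vector from both $X_0$ and $X_1$ so that $\int x\,d\nu_0=0$. Let $W_0,W_1$ be independent, continuous, centered Gaussian processes on $\mathbb R^{k-1}$ with $W_d(0)=0$ and
$$E\{W_d(h)-W_d(h')\}^2=\pi_d^{-1}\int|(h-h')^\top x|\,\nu_d(dx).$$
With $\lambda=f_1/f_0$, define
$$W_2(h)=h^\top Hh/2,\qquad Z=\lambda W_0+W_1+W_2,\qquad U=\arg\max Z,\qquad \kappa_i=EW_i(U).$$
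The following facts are essentially those of Huang (2026a, Proposition 2). We include a proof for completeness.

**Proposition 1.** *Under Conditions 1–4, $U$ exists and is unique almost surely, each $W_i(U)$ has all moments, and $\kappa_0>0>\kappa_2$.*

### 2.2 The expansion and its sharpness

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(\alpha)$. Set
$$s_0^2=\frac{\rho(1-\rho)}{n_0},\qquad s_1^2=\frac{\phi(\beta)\{1-\phi(\beta)\}}{n_1},\qquad \Delta_n=n^{-1/6-\theta/3}+|\rho_n-\rho_n'|^{1/2}.$$
The rate $\Delta_n$ is always polynomially smaller than $n^{-1/6}$. It equals $n^{-1/3}$ when $\theta=1/2$ and $\rho_n'=\rho_n$.

**Theorem 2.** *Suppose that Conditions 1–4 hold. Let $(\hat t,\mu_n)$ be either $(\hat\tau,\kappa_0n^{-2/3})$ or $(\hat\tau_{\rm c},0)$. Then*
$$\sup_{x\in\mathbb R}\Big|\Pr\{\psi_0(\hat t,\hat\beta)\le\rho_n+s_0x\}-\Phi(x+\mu_n/s_0)\Big|=\tilde O(\Delta_n).\tag{3}$$
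*Moreover,*
$$\psi_0(\hat t,\hat\beta)-\rho=f_0\{\hat t-\tau(\hat\beta)\}+\tilde O(n^{-5/6}),\tag{4}$$
$$\psi_1(\hat t,\hat\beta)-\phi(\hat\beta)=-f_1\{\hat t-\tau(\hat\beta)\}+\tilde O(n^{-5/6}).\tag{5}$$
*Consequently, (3) also holds with $\psi_0(\hat t,\hat\beta)$ replaced by $\rho+f_0\{\hat t-\tau(\hat\beta)\}$ or by $\rho-\{\psi_1(\hat t,\hat\beta)-\phi(\hat\beta)\}/\lambda$.*

Equations (4) and (5) come from the Taylor argument of Huang (2026a), combined with tail bounds. The new content is (3). Together they give the distributions of all three quantities in Theorem 3 of that paper.

The exponent $1/3$ is the best possible in Theorem 2. Let $K_n(r)$ denote the left side of (3) for $\hat\tau_{\rm c}$ with $r$ repetitions.

**Proposition 3.** *Under Conditions 1–4, for any fixed $r\ne r'$ there is $c>0$ such that, for all large $n$,*
$$K_n(r)+K_n(r')\ge c\,n^{-1/3}\log^{-2}n.$$

Thus, for any distribution satisfying the conditions, a polynomially faster rate can hold for at most one value of $r$.

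## 3. Accuracy of control-in-expectation

### 3.1 Expected accuracies

**Corollary 4.** *In the setting of Theorem 2,*
$$E\psi_0(\hat t,\hat\beta)=\rho_n-\mu_n+\tilde O(n^{-1/2}\Delta_n),$$
$$E\psi_1(\hat t,\hat\beta)=\phi(\beta)+\kappa_2n^{-2/3}-\lambda(\rho_n-\rho-\mu_n)+\tilde O(n^{-1/2}\Delta_n).$$

The EUM and cEUM classifiers take $\rho_n=\rho_n'=\rho$. For $\theta=1/2$, cEUM therefore achieves CiE to within $\tilde O(n^{-5/6})$. Its expected class 1 accuracy is below that of the oracle by $|\kappa_2|n^{-2/3}$, to the same precision.

### 3.2 Accuracy prediction and inference

Let $\hat\phi_{0.5}$ and $\hat\phi_{0.5,\rm cv}$ be the averages over $j$ of $\hat\phi_j(\hat\beta_j;\rho_n)$ and $\hat\phi_{j^*}(\hat\beta_j;\rho_n)$. Huang (2026a) predicts $\psi_{d,\rm c}=\psi_d(\hat\tau_{\rm c},\hat\beta)$ by $\hat\psi_{0,\rm c}=\rho_n$ and
$$\hat\psi_{1,\rm c}=Q^{-1}\big[Q\{\hat\phi(\hat\beta;\rho_n)\}-2^{-2/3}\{Q(\hat\phi_{0.5})-Q(\hat\phi_{0.5,\rm cv})\}\big],$$
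for a monotone transformation $Q$. The lower confidence bound $q_d$ at level $\alpha_d\in(1/2,1)$ is the smaller root of $n_d(q-\hat\psi_{d,\rm c})^2=z_{\alpha_d}^2q(1-q)$.

**Proposition 5.** *Suppose that Conditions 1–4 hold and that $Q$ is twice continuously differentiable near $\phi(\beta)$, with $Q'\{\phi(\beta)\}\neq0$. Then*
$$\sup_{x_0,x_1}\big|\Pr(\psi_{d,\rm c}-\hat\psi_{d,\rm c}\le s_dx_d,\ d=0,1)-\Phi(x_0)\Phi(x_1)\big|=\tilde O(\Delta_n),$$
*and $\Pr(\psi_{0,\rm c}\ge q_0,\ \psi_{1,\rm c}\ge q_1)=\alpha_0\alpha_1+\tilde O(\Delta_n)$.*

The existing bounds thus have no coverage error of order $n^{-1/6}$.

## 4. Accuracy of control-in-probability

Fix $\delta\in(0,1)$, and let $n_0\rho_n$ be the $\delta$-quantile of the binomial$(n_0,\rho)$ distribution. The thresholds $\hat\tau$ and $\hat\tau_{\rm c}$ then define EUM$_{\rm p}$ and cEUM$_{\rm p}$.

**Corollary 6.** *Under Conditions 1–4,*
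$$\Pr\{\psi_0(\hat\tau,\hat\beta)\ge\rho\}=\delta-c_\delta n^{-1/6}+\tilde O(\Delta_n),\qquad \Pr\{\psi_0(\hat\tau_{\rm c},\hat\beta)\ge\rho\}=\delta+\tilde O(\Delta_n),$$
*where $c_\delta=\kappa_0\Phi'(z_\delta)[\pi_0/\{\rho(1-\rho)\}]^{1/2}>0$.*

Under these conditions, this answers the question raised in Section 4 of Huang (2026a). The control probability of EUM$_{\rm p}$ is below $\delta$ for all large $n$. The error of cEUM$_{\rm p}$ is smaller by a power of $n$, for every $r$ and every $\theta>0$.

**Remark 1.** Huang (2026a) fits the combination at level $\rho$ and notes that level $\rho_n$ may be used instead. Corollary 6 covers both choices. For $\theta=1/2$, its remainders are $\tilde O(n^{-1/4})$ and $\tilde O(n^{-1/3})$, respectively.

## 5. Discussion

A bias of order $n^{-2/3}$ shifts the standardized accuracy by order $n^{-1/6}$, which decays very slowly. This accounts for the persistent under-control of EUM$_{\rm p}$. CAP removes the shift, and the randomness of its splits appears at order $n^{-1/3}$.

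The results are asymptotic, with $k$ and $r$ fixed, and the logarithmic factors have not been optimized. Proposition 3 concerns the uniform error in (3). We do not claim sharpness at an individual $\delta$, for the remainders in Corollary 4, or for the rate $n^{-1/4}$ in Remark 1.

## Appendix: Technical details

Conditions 1–4 are in force and $n$ is large. Positive constants $c,C$ may change between lines. We condition on the splits, except in the proof of Proposition 3. Every variable that we integrate has polynomially bounded moments, so negligible events contribute negligibly to expectations. The *first* maximizer on a finite set refers to lexicographic order.

Besides standard concentration and Gaussian maximal inequalities, we use three published results.

* **Relative deviations** (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Consider a fixed Vapnik–Chervonenkis (VC) class, a sample of size $m\ge2$, and $w=(u+\log m)/m$ with $u>0$. With probability at least $1-e^{-u}$, every set $A$ in the class satisfies $|P_mA-PA|\le C\{(wPA)^{1/2}+w\}$.
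* **Binomial coupling** (Komlós, Major and Tusnády, 1975, Theorem 3). A binomial$(m,p)$ variable $K$ can be coupled with a standard normal $G$ so that $\Pr[|K-mp-\{mp(1-p)\}^{1/2}G|>C\log m+u]\le Ce^{-cu}$, with universal constants.
* **Mecke's formula** (Last and Penrose, 2017, Theorem 4.1). A Poisson process $\Pi$ with intensity $\nu$ satisfies $E\int F(z,\Pi)\,\Pi(dz)=\int EF(z,\Pi+\delta_z)\,\nu(dz)$ for integrable $F$.

### Proof of Proposition 1

By Dudley's bound and Borell's inequality, $\sup_{\|h\|\le u}|W_d(h)|$ has mean $O(u^{1/2})$ and sub-Gaussian tails on that scale, for $d=0,1$. Comparison with the quadratic drift on dyadic shells shows that $Z(h)\to-\infty$ as $\|h\|\to\infty$, and that $\Pr(\|U\|>u)\le Ce^{-cu^3}$. The moment assertion follows. A continuous Gaussian process with nondegenerate increments has almost surely at most one maximizer (Kim and Pollard, 1990, Lemma 2.6).

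Let $U'$ maximize $W_1+W_2$, chosen as a measurable function of $W_1$. Then
$$\lambda W_0(U)\ge\max Z-\max(W_1+W_2)\ge\lambda W_0(U').$$
The second inequality is strict with positive probability. Indeed, given $W_1$, the increment $Z(U'+h)-Z(U')$ is a nondegenerate normal variable for $h\ne0$. Since $EW_0(U')=0$, we obtain $\kappa_0>0$. Hence $\Pr(U\ne0)>0$ and $\kappa_2<0$. ∎

### Local expansions

Use coordinates $(t,g)$ for the rule that assigns class 0 when $Y+g^\top X\le t$, and retain the symbols $\psi_d,\tau,\phi$. By Condition 3, $\psi_d(t,g)$ has $\theta$-Hölder second derivatives near the origin.

The centering of $X$ gives $\nabla_g\psi_0(0,0)=0$, so $\tau(g)=O(\|g\|^2)$. Optimality of $\beta$ then gives $\nabla_g\psi_1(0,0)=\int x\,d\nu_1=0$. Thus $\Lambda=\lambda\psi_0+\psi_1$ has zero gradient at the origin. Since $\phi(g)=\Lambda\{\tau(g),g\}-\lambda\rho$,
$$\Lambda(t,g)=\Lambda(0,0)+g^\top Hg/2+O(t^2+|t|\|g\|+\|g\|^{2+\theta}).\tag{A1}$$

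Let $j=0$ denote the full sample. Put $N_0=n$, and $N_j=n/2$ for $j\ge1$. For $d=0,1$, define
$$e_{dj}=\hat\psi_{dj}-\psi_d,\qquad D_{dj}(v,g)=e_{dj}(v,g)-e_{dj}(v,0).$$
Also set $D_{2j}(v,g)=g^\top Hg/2$ and $L_j=\lambda D_{0j}+D_{1j}+D_{2j}$.

Apply the relative deviation bound with $u=\log^2n$ to half-spaces and their set differences. It gives $e_{dj}=\tilde O(n^{-1/2})$ uniformly over all half-spaces. Uniformly near the origin, it also gives
$$e_{dj}(t,g)-e_{dj}(t',g')=\tilde O\{n^{-1/2}(|t-t'|+\|g-g'\|)^{1/2}+n^{-1}\}.\tag{A2}$$

Write $\hat t_j(g;u)$ and $\hat\phi_j(g;u)$ for the empirical threshold and utility in these coordinates, omitting $u$ when $u=\rho_n$. Let $\hat g_j$ be the coordinate of $\hat\beta_j$, and put $\zeta_n=n^{-1/2}\Delta_n\ge n^{-5/6}$.

**Lemma A1.** *For each $j$, $\hat g_j=\tilde O(n^{-1/3})$ and*
$$f_0\hat t_j(0)=\rho_n-\rho-e_{0j}(0,0)+\tilde O(n^{-3/4}).\tag{A3}$$
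*Uniformly over $g=\tilde O(n^{-1/3})$, $v=\hat t_j(0)+\tilde O(n^{-2/3})$ and $u\in\{\rho_n,\rho_n'\}$, we have $\hat t_j(g)-v=\tilde O(n^{-2/3})$ and*
$$f_0\{\hat t_j(g)-\hat t_j(0)\}=\rho-\psi_0(0,g)-D_{0j}(v,g)+\tilde O(n^{-5/6}),\tag{A4}$$
$$\hat\phi_j(g;u)-\hat\phi_j(0;u)=L_j(v,g)+\tilde O(\zeta_n).\tag{A5}$$

*Proof.* Omit $j$. Near the origin, $\partial_t\psi_0\ge f_0/2$, and (A2) bounds the jumps of $\hat\psi_0(\cdot,g)$ by $\tilde O(n^{-1})$. Hence, uniformly for $g$ in a small fixed ball,
$$\hat t(g;u)=O(\|g\|^2)+\tilde O(n^{-1/2}),\qquad(\psi_0+e_0)\{\hat t(g;u),g\}=u+\tilde O(n^{-1}).\tag{A6}$$
It follows that
$$\hat\phi(g;u)=(\Lambda+\lambda e_0+e_1)\{\hat t(g;u),g\}-\lambda u+\tilde O(n^{-1}).\tag{A7}$$

By (1), the classifier fitted at level $\rho_n'$ has $\psi_0\ge\rho-\tilde O(n^{-1/2})$ and $\psi_1\ge\phi(\beta)-\tilde O(n^{-1/2})$. Condition 2 places $\hat\beta$ in any fixed neighborhood of $\beta$ w.o.p. Comparing (A7) at $\hat g$ and $0$, with the help of (A1) and (A2), gives
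$$c\|\hat g\|^2\le\tilde O(n^{-1/2}\|\hat g\|^{1/2}+n^{-3/4}).$$
This proves the rate. Equation (A3) follows from (A6) at $g=0$ and (A2).

For $t=\tilde O(n^{-1/2})$ and $g=\tilde O(n^{-1/3})$,
$$\psi_0(t,g)=\psi_0(0,g)+f_0t+\tilde O(n^{-5/6}),\qquad \psi_0(0,g)-\rho=\tilde O(n^{-2/3}).$$
Subtract the second identity in (A6) at $0$ from that at $g$. By (A2), this first gives $\hat t(g)-\hat t(0)=\tilde O(n^{-2/3})$. Both thresholds inside $e_0$ may therefore be replaced by $v$ at cost $\tilde O(n^{-5/6})$, which proves (A4).

Finally, (A6) and (A2) show that $w=|\hat t(g;\rho_n)-\hat t(g;\rho_n')|$ satisfies
$$f_0w/2\le|\rho_n-\rho_n'|+\tilde O(n^{-1/2}w^{1/2}+n^{-1}).$$
Thus $\hat t(g;u)-v=\tilde O(\Delta_n^2)$ at either level. Substituting (A1) and (A2) into (A7) gives (A5). ∎

### A Poisson field and its near maximizers

Choose $R=\log^an$, with $a\ge1$, so that $\max_j\|\hat g_j\|\le Rn^{-1/3}$ w.o.p. Define
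$$\mathcal G=\{h\in n^{-1}\mathbb Z^{k-1}:\|h\|\le R\},\qquad \xi_h(y,x)=1(y+h^\top x\le0)-1(y\le0).$$
The grid $\mathcal G$ has polynomial size. For $h\in\mathcal G$, $\xi_h$ vanishes outside $\mathcal R=\{|y|\le R\|x\|\}$.

For $0<\epsilon\le2n^{-1/3}$, let $\Pi_0,\Pi_1$ be independent Poisson processes with intensities $\epsilon^{-2}\pi_d\,dy\,\nu_d(dx)$. Set
$$W_d^\epsilon(h)=(-1)^d\epsilon\,\pi_d^{-1}\int\xi_h\,d\Pi_d,\qquad W_2^\epsilon=W_2,\qquad Z^\epsilon=\lambda W_0^\epsilon+W_1^\epsilon+W_2.$$
We have $\int\xi_h\,dy=-h^\top x$ and $\int(\xi_h-\xi_{h'})^2dy=|(h-h')^\top x|$. Hence $W_d^\epsilon$ is centered and has the covariance of $W_d$. For fixed $n$, it converges in law on $\mathcal G$ to $W_d^0:=W_d$ as $\epsilon\downarrow0$. Let
$$\mathcal A(\eta)=\{h\in\mathcal G:Z^\epsilon(h)\ge\max_{\mathcal G}Z^\epsilon-\eta\}.$$

**Lemma A2.** *Uniformly for $0\le\epsilon\le2n^{-1/3}$ and $\eta\ge n^{-1/6}$,*
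$$E\big[\{\operatorname{diam}\mathcal A(\eta)\}^{1/2}\big]=\tilde O(\eta).$$

*Proof.* Since the diameter is at most $2R$, the result follows by integration once we show that
$$\Pr\{\operatorname{diam}\mathcal A(\eta)>2u\}=\tilde O(\eta u^{-1/2}),\qquad \eta^2\le u\le R.\tag{A8}$$
It suffices to treat $\epsilon>0$. The case $\epsilon=0$ then follows from the portmanteau theorem, applied to the open event that two points more than $2u$ apart both have value exceeding $\max_{\mathcal G}Z^\epsilon-2\eta$.

Because $\nu_0$ is centered and nondegenerate, $\int(e^\top x)_+\,d\nu_0$ is bounded away from zero over unit vectors $e$. By truncation, there are constants $0<c_0\le K$ such that
$$\nu_0(e^\top x\ge c_0,\ \|x\|\le K)\ge c\quad\text{for every unit vector }e.$$

Partition $\mathcal G$ using a tiling by cubes of diameter $c_0u/(2K)$. In each nonempty cell $I$ choose a point $h_I$, and let $O_I=\{h\in\mathcal G:\|h-h_I\|>u\}$. Say that $I$ *leads* if the first maximizer of $Z^\epsilon$ on $I\cup O_I$ belongs to $I$. Its *margin* is $\max_IZ^\epsilon-\max_{O_I}Z^\epsilon$.

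Two cells with $\|h_I-h_{I'}\|>2u$ cannot both lead, so at most $C$ cells lead. On the event in (A8), the cell containing the first global maximizer leads with margin at most $\eta$.

Fix $I$ and consider the region
$$\mathcal T=\{(y,x):\|x\|\le K,\ -c_0u\le y+h_I^\top x\le-c_0u/2\}.$$
Up to a term free of $h$, a class 0 point in $\mathcal T$ adds $\epsilon\lambda\pi_0^{-1}1(y+h^\top x\le0)$ to $Z^\epsilon(h)$. This indicator equals one throughout $I$. Adding such a point therefore preserves leading and cannot reduce the margin. For each $h\in O_I$, the indicator is zero with probability at least $c$ under the normalized intensity on $\mathcal T$.

Generate the class 0 points in $\mathcal T$ as the first $J$ terms of an independent, identically distributed sequence. Here $J$ is an independent Poisson variable with mean $m\asymp u\epsilon^{-2}\ge cn^{1/3}$. Given all other points, let $J_0$ be the least number of terms for which $I$ leads. This is a stopping time for the sequence, it is independent of $J$, and $I$ leads exactly when $J\ge J_0$.

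Take $\ell=\lceil C\eta/\epsilon\rceil\ge n^{1/6}$ with $C$ large. By Hoeffding's inequality and a union bound over $O_I$, the probability that $J_0<\infty$ and the margin is still at most $\eta$ after $J_0+\ell$ terms is negligible.

For integers $0\le i\le m+m^{1/2}\log n$ and $0\le l\le m^{1/2}/\log n$,
$$\frac{\Pr(J=i+l)}{\Pr(J=i)}\ge(1+2m^{-1/2}\log n)^{-l}\ge e^{-2}.$$
Hence $\Pr(J=i)\le e^2m^{-1/2}(\log n)\Pr(J\ge i)$ in this range of $i$. Larger values of $J$ have negligible probability. Conditioning on $J_0$ and summing over $J_0\le i<J_0+\ell$ gives, up to a negligible term,
$$\Pr(I\text{ leads with margin}\le\eta)\le e^2\ell m^{-1/2}(\log n)\Pr(I\text{ leads}).$$
Since $\ell m^{-1/2}\le C\eta u^{-1/2}$, summation over $I$ proves (A8). ∎

**Lemma A3.** *In the setting of Lemma A2, let $\tilde h$ be any random element of $\mathcal G$ that belongs to $\mathcal A(\eta)$ w.o.p. Then $EW_i^\epsilon(\tilde h)=\kappa_i+\tilde O(\eta)$ for $i=0,1,2$.*

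*Proof.* Fix $i$ and write $W=W_i^\epsilon$. Let $\gamma=n^{1/6}$. Denote by $\langle\cdot\rangle$ the average over independent draws $h_1,h_2,h_3$ from the probability on $\mathcal G$ proportional to $\exp\{\gamma Z^\epsilon(h)\}$. Put
$$\Psi(\epsilon)=E\langle W(h_1)\rangle,\qquad S=\langle\|h_1-h_2\|\rangle.$$

*Step 1: reduction to $\Psi$.* Let $\tilde\Pi_d$ be $\Pi_d$ minus its intensity. Let $\Xi\ge1$ be the least number such that
$$\Big|\epsilon\int(\xi_h-\xi_{h'})^l\,d\tilde\Pi_d\Big|\le\Xi\,(\|h-h'\|^{1/2}+\epsilon)\tag{A9}$$
for all $h,h'\in\mathcal G$, $d=0,1$ and $l=1,2$. Bernstein's inequality gives $\Pr(\Xi>Cu)\le8|\mathcal G|^2e^{-u}$ for $u\ge1$, uniformly in $\epsilon$. For each of the three choices of $i$,
$$|W(h)-W(h')|\le C\Xi R^{3/2}(\|h-h'\|^{1/2}+\epsilon).\tag{A10}$$
Gaussian tail bounds give (A10) at $\epsilon=0$ as well, with a variable $\Xi$ satisfying the same tail bound.

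The probability underlying $\langle\cdot\rangle$ gives mass at most $|\mathcal G|e^{-\log^2n}$ to the complement of $\mathcal A(\gamma^{-1}\log^2n)$. Lemma A2 and (A10) therefore yield $EW(\tilde h)=\Psi(\epsilon)+\tilde O(\eta)$.

At $\epsilon=0$, we have $\|U\|\le R$ w.o.p. By the Gaussian maximal inequalities, rounding $U$ to $\mathcal G$ changes each $W_i$ by $\tilde O(n^{-1/2})$. Applying the preceding conclusion to this rounding gives $\Psi(0)=\kappa_i+\tilde O(n^{-1/6})$.

For fixed $n$, convergence in law and bounded second moments give $\Psi(\epsilon)\to\Psi(0)$ as $\epsilon\downarrow0$. It remains to prove $\Psi'(\epsilon)=\tilde O(\gamma)$ uniformly, because $\gamma\epsilon\le2n^{-1/6}$.

*Step 2: a bound on $ES$.* Restrict the processes to $\mathcal R$. Combine them into one process $\Pi$ of points $z=(d,y,x)$, with finite intensity $\epsilon^{-2}\nu$ and compensated version $\tilde\Pi$. A point $z$ adds $\epsilon a_d\xi_h(z)$ to $Z^\epsilon(h)$ and $\epsilon b_d\xi_h(z)$ to $W(h)$. Here $a_0=\lambda/\pi_0$, $a_1=-1/\pi_1$ and $b_d=1(d=i)(-1)^d/\pi_d$.

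For $0\le s\le\epsilon$, let $\langle\cdot\rangle_{z,s}$ be the average based on $Z^\epsilon+sa_d\xi(z)$. Since $\gamma\epsilon\le1$, its weights are within constant factors of those of $\langle\cdot\rangle$. The variance $\sigma^2_{z,s}$ of $\xi_{h_1}(z)$ under it is therefore comparable to $\sigma_{z,0}^2$. By Condition 4,
$$\int_{d=0}\sigma_{z,0}^2\,\nu(dz)\ge cS,\qquad\int\sigma_{z,0}^2\,\nu(dz)\le CS.$$
We have $\partial_s\langle\xi(z)\rangle_{z,s}=\gamma a_d\sigma_{z,s}^2$, and $\xi_h$ integrates to zero within each class. Mecke's formula thus gives
$$E\langle W_0^\epsilon\rangle=\frac1{\epsilon\pi_0}\int_{d=0}E\{\langle\xi(z)\rangle_{z,\epsilon}-\langle\xi(z)\rangle\}\,\nu(dz)\ge c\gamma\,ES.$$
The left side is $\tilde O(1)$ by (A9). Hence $ES=\tilde O(\gamma^{-1})$.

*Step 3: differentiation in the jump size.* Put $q_z(s)=\langle W+sb_d\xi(z)\rangle_{z,s}$. The functional $\langle W\rangle$ and its derivatives grow at most linearly in the field values, so the Poisson series for $\Psi$ may be differentiated termwise.

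Differentiating the intensity contributes $-2\epsilon^{-3}\int E\{q_z(\epsilon)-q_z(0)\}\,d\nu$. By Mecke's formula, differentiating the jump size contributes $\epsilon^{-2}\int Eq_z'(\epsilon)\,d\nu$. Also $\int q_z'(0)\,d\nu=0$, because $q_z'(0)$ is linear in $\xi(z)$ within each class. Hence
$$\Psi'(\epsilon)=\epsilon^{-3}\int E\big[\epsilon\{q_z'(\epsilon)+q_z'(0)\}-2\{q_z(\epsilon)-q_z(0)\}\big]\,\nu(dz).$$
By Taylor's theorem, the bracket equals $\epsilon^2\{q_z''(\epsilon)-q_z''(0)\}/6+O(\epsilon^4\sup_s|q_z^{(4)}(s)|)$. Another use of Mecke's formula yields
$$\Psi'(\epsilon)=\frac\epsilon6\,E\int q_z''(0)\,\tilde\Pi(dz)+O\Big\{\epsilon\int E\sup_s|q_z^{(4)}(s)|\,\nu(dz)\Big\}.\tag{A11}$$

Direct differentiation gives
$$q_z''(0)=\gamma^2a_d^2\big\langle(\xi_{h_1}-\xi_{h_2})^2\{W(h_1)-W(h_3)\}\big\rangle+\gamma a_db_d\big\langle(\xi_{h_1}-\xi_{h_2})^2\big\rangle.$$
Move the integral with respect to $\tilde\Pi$ inside these finite averages. By (A9), (A10) and the Cauchy–Schwarz inequality,
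$$\Big|\epsilon\int q_z''(0)\,d\tilde\Pi\Big|\le CR^2\Xi^2\{\gamma^2(S+\epsilon^2)+\gamma\}.$$

In terms of joint cumulants under $\langle\cdot\rangle_{z,s}$,
$$q_z^{(4)}(s)=(\gamma a_d)^4\operatorname{cum}(W+sb_d\xi,\xi,\xi,\xi,\xi)+4b_d(\gamma a_d)^3\operatorname{cum}(\xi,\xi,\xi,\xi).$$
Expand these cumulants in central moments and use $|\xi|\le1$. This bounds $|q_z^{(4)}(s)|$ by $C\gamma^4(1+\max_{\mathcal G}|W|)\sigma_{z,0}^2$. Since $\epsilon\gamma^2\le2$, (A11) now gives
$$|\Psi'(\epsilon)|\le CR^2E\{\Xi^2(\gamma^2S+\gamma)\}=\tilde O(\gamma).$$
The last equality uses Step 2, $S\le2R$, and the tail bound for $\Xi$. ∎

### Transfer to the sample

For $|v|\le n^{-1/3}$, let $\tilde g_j(v)$ be the first maximizer of $L_j(v,\cdot)$ on $N_j^{-1/3}\mathcal G$. For a constant $a'\ge0$, let $\mathcal A_j(v)$ consist of the grid points whose value is within $\zeta_n\log^{a'}n$ of this maximum. Put
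$$\omega_j(v)=n^{-1/2}\{\operatorname{diam}\mathcal A_j(v)\}^{1/2}.$$

**Lemma A4.** *For each fixed $a'$, uniformly over deterministic $|v|\le n^{-1/3}$,*
$$E\omega_j(v)=\tilde O(\zeta_n),\qquad ED_{ij}\{v,\tilde g_j(v)\}=\kappa_iN_j^{-2/3}+\tilde O(n^{-5/6}),\quad i=0,1,2.$$

*Proof.* Take $\epsilon=N_j^{-1/3}$. Let $m=\pi_dN_j+O(n^{2/3})$ be the size of class $d$ in sample $j$, and rescale its observations to $((Y-v)/\epsilon,X)$. Then $N_j^{2/3}D_{dj}(v,\epsilon h)$ is $(-1)^d\epsilon N_j/m$ times the centered sum of $\xi_h$ over these points.

Replace $m$ by an independent Poisson$(m)$ sample size, keeping the centering. This adds or deletes $\tilde O(n^{1/2})$ observations. Since $\mathcal R$ has probability $\tilde O(n^{-1/3})$, only $\tilde O(n^{1/6})$ of them fall in $\mathcal R$.

The resulting Poisson process on $\mathcal R$ has intensity $m\epsilon\,p_d(v+\epsilon y\mid x)\,dy\Pr(X_d\in dx)$. Its total variation distance from the intensity of $\Pi_d$ is at most
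$$Cn^{1/3}\int_{\mathcal R}(1+|y|)\,dy\Pr(X_d\in dx)=\tilde O(n^{1/3}).$$
Couple the two processes through the minimum of their intensities. By Bernstein's inequality, the compensated sums of $\xi_h$ over the unmatched parts are $\tilde O(n^{1/6})$, uniformly on $\mathcal G$. Therefore
$$\max_{h\in\mathcal G}\big|N_j^{2/3}D_{ij}(v,\epsilon h)-W_i^\epsilon(h)\big|=\tilde O(n^{-1/6}).$$
It follows that w.o.p. $\epsilon^{-1}\mathcal A_j(v)\subset\mathcal A(\eta)$ and $\epsilon^{-1}\tilde g_j(v)\in\mathcal A(\eta')$, for deterministic $\eta=\tilde O(n^{2/3}\zeta_n)$ and $\eta'=\tilde O(n^{-1/6})$. Apply Lemmas A2 and A3. ∎

Define the slab $\mathcal S=\{|y|\le2Rn^{-1/3}(1+\|x\|)\}$, which has probability $\tilde O(n^{-1/3})$ in each class. Let $\mathcal F$ record which observations fall in $\mathcal S$ and their values. An observation outside $\mathcal S$ receives the same classification under every $(v,g)$ with $|v|\le n^{-1/3}$ and $\|g\|\le2Rn^{-1/3}$. Thus $D_{ij}(v,g)$ is $\mathcal F$-measurable in this range, and so are $\tilde g_j(v)$ and $\omega_j(v)$.

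**Lemma A5.** *On an enlarged probability space there are centered, jointly normal variables $\Gamma_{dj}$, independent of $\mathcal F$, with the following properties.*

1. *The vectors $(\Gamma_{0j})_j$ and $(\Gamma_{1j})_j$ are independent, $\operatorname{var}\Gamma_{dj}=O(n^{-1})$, and $\operatorname{var}\Gamma_{d0}=s_d^2$.*
2. *$\Gamma_{00}$ is independent of $(\Gamma_{0j}-\Gamma_{00})_j$.*
3. *Uniformly for $|v|\le n^{-1/3}$,*
$$e_{dj}(v,0)=\Gamma_{dj}+\bar e_{dj}(v)+\tilde O(n^{-5/6}),\qquad \bar e_{dj}(v):=E\{e_{dj}(v,0)\mid\mathcal F\}=\tilde O(n^{-2/3}).$$

*Proof.* The splits divide the class 0 sample into at most $2^r$ cells. Let cell $l$ have $m_l$ members, of which $m_l'$ are outside $\mathcal S$. Let $K_l$ count those outside $\mathcal S$ with $Y\le0$. Given $\mathcal F$, the $K_l$ are independent binomial$(m_l',\rho^*)$ variables, where $\rho^*=\rho+\tilde O(n^{-1/3})$ is deterministic.

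Apply the binomial coupling conditionally on $\mathcal F$. It produces independent standard normal variables $G_l$, independent of $\mathcal F$. Since $m_l-m_l'=\tilde O(m_ln^{-1/3}+1)$,
$$K_l-m_l'\rho^*=\{m_l\rho(1-\rho)\}^{1/2}G_l+\tilde O(n^{1/6}).$$
Sum over the cells in sample $j$ and divide by its class 0 size. The left side becomes $e_{0j}(v,0)-\bar e_{0j}(v)$, and the normal term defines $\Gamma_{0j}$. Then $\operatorname{cov}(\Gamma_{0j},\Gamma_{00})=s_0^2$ for every $j$, which proves property 2.

The variable $\bar e_{0j}(0)$ is the centered average of $1_{\mathcal S}\{1(Y\le0)-\rho^*\}$. It is $\tilde O(n^{-2/3})$ by Bernstein's inequality. The difference $\bar e_{0j}(v)-\bar e_{0j}(0)=e_{0j}(v,0)-e_{0j}(0,0)$ has the same order by (A2). Class 1 is treated independently in the same way. ∎

### Proof of Theorem 2

We have $\hat\beta_j=c_j(\beta+B\hat g_j)$ with $c_j=1+\tilde O(n^{-1/3})$. For this combination, a difference of thresholds on the original scale is $c_j$ times the difference in local coordinates. All differences below are $\tilde O(n^{-1/2})$, so changing scale costs $\tilde O(n^{-5/6})$. At the relevant points, $\partial_t\psi_d=(-1)^df_d+\tilde O(n^{-1/3})$. This proves (4) and (5).

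*Step 1: an expansion at movable thresholds.* Let $w=0$ for $\hat t=\hat\tau$ and $w=1$ for $\hat t=\hat\tau_{\rm c}$. For $\mathbf v=(v_0,\dots,v_{2r})$ with all $|v_j|\le n^{-1/3}$, define
$$P_d(\mathbf v)=\frac{2^{-2/3}}{2r}\sum_{j=1}^{2r}\big[D_{dj}\{v_j,\tilde g_j(v_j)\}-D_{dj^*}\{v_{j^*},\tilde g_j(v_j)\}\big],$$
$$V_d(\mathbf v)=\bar e_{d0}(v_0)+D_{d0}\{v_0,\tilde g_0(v_0)\}-wP_d(\mathbf v),\qquad\Omega(\mathbf v)=\zeta_n+\sum_{j=0}^{2r}\omega_j(v_j).$$
These variables are $\mathcal F$-measurable and uniformly $\tilde O(n^{-2/3})$.

For deterministic $\mathbf v$, the cross terms in $P_d$ have mean zero, because complementary halves are independent. Also $E\bar e_{d0}(v_0)=0$ and $2^{-2/3}(n/2)^{-2/3}=n^{-2/3}$. Lemma A4 therefore gives, uniformly in $\mathbf v$,
$$EV_d(\mathbf v)=(1-w)\kappa_dn^{-2/3}+\tilde O(n^{-5/6}),\qquad E\Omega(\mathbf v)=\tilde O(\zeta_n).\tag{A12}$$
The same holds conditionally on a random $\mathbf v$ that is independent of $\mathcal F$.

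Call $\mathbf v$ *admissible* if $\max_j|v_j-\hat t_j(0)|\le n^{-2/3}\log^{a''}n$, for a constant $a''$. Given $a''$, choose $a'$ large enough; $V_d$ depends on neither constant. By (1), (A2) and (A5), w.o.p. the rounding of $\hat g_j$ to its grid lies in $\mathcal A_j(v_j)$ for every admissible $\mathbf v$.

Replacing $\hat g_j$ by $\tilde g_j(v_j)$ in any $D_{il}$ then costs $\tilde O\{\Omega(\mathbf v)\}$. For $i=0,1$ this follows from (A2). For $i=2$ it follows because both points are $\tilde O(n^{-1/3})$.

Insert (A4) into (2). The terms $\psi_0(0,\hat g_j)$ cancel within each difference, and the terms $\hat t_j(0)$ cancel between complementary halves. Thus
$$f_0(\hat\tau_{\rm c}-\hat\tau)=P_0(\mathbf v)+\tilde O\{\Omega(\mathbf v)\}.\tag{A13}$$
By (A6), (A2) and Lemma A1,
$$\psi_0(\hat\tau,\hat\beta)=\rho_n-e_{00}(v_0,0)-D_{00}(v_0,\hat g_0)+\tilde O(n^{-5/6}).$$
With Lemma A5 we conclude that, simultaneously for all admissible $\mathbf v$,
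$$\psi_0(\hat t,\hat\beta)=\rho_n-\Gamma_{00}-V_0(\mathbf v)+\tilde O\{\Omega(\mathbf v)\}.\tag{A14}$$

*Step 2: thresholds independent of the leading term.* First apply (A14) with $a''=0$ and $v_j=\hat t_j(0)$. This gives a deterministic $\ell_n=\tilde O(n^{-2/3})$ such that, w.o.p.,
$$|\psi_0(\hat t,\hat\beta)-\rho_n+\Gamma_{00}|\le\ell_n,\qquad\sup_{\mathbf v}|V_0(\mathbf v)|\le\ell_n.\tag{A15}$$

Now fix $|x|\le\log n$ and take
$$v_j=f_0^{-1}\{\rho_n-\rho+s_0x-(\Gamma_{0j}-\Gamma_{00})\},$$
truncated at $\pm n^{-1/3}$. The truncation is inactive w.o.p. By (A3) and Lemma A5,
$$f_0\{v_j-\hat t_j(0)\}=s_0x+\Gamma_{00}+\tilde O(n^{-2/3}).$$
For large enough $a''$, this $\mathbf v$ is therefore admissible whenever $|s_0x+\Gamma_{00}|\le3\ell_n$, apart from a negligible event. In that case, (A14) and (A15) bound the remainder in (A14) by
$$\Omega'=\min\{\Omega(\mathbf v)\log^Cn,\ 2\ell_n\}.$$
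If instead $|s_0x+\Gamma_{00}|>3\ell_n$, then (A15) shows that $\psi_0(\hat t,\hat\beta)-\rho_n-s_0x$ and $-\Gamma_{00}-V_0(\mathbf v)\pm\Omega'-s_0x$ all have the same sign.

Combining the two cases, up to a negligible event,
$$\mathcal E^-\subset\{\psi_0(\hat t,\hat\beta)\le\rho_n+s_0x\}\subset\mathcal E^+,\qquad\mathcal E^\pm=\{-\Gamma_{00}\le s_0x+V_0(\mathbf v)\pm\Omega'\}.\tag{A16}$$

*Step 3: integration.* By Lemma A5, $\Gamma_{00}$, $\mathbf v$ and $\mathcal F$ are mutually independent. Hence
$$\Pr(\mathcal E^\pm)=E\,\Phi\big[x+\{V_0(\mathbf v)\pm\Omega'\}/s_0\big].$$
Expand about $x+\mu_n/s_0$. The expectation of the linear term is $\tilde O(\zeta_n/s_0)=\tilde O(\Delta_n)$ by (A12). The quadratic remainder is $\tilde O(n^{-4/3}/s_0^2)=\tilde O(n^{-1/3})$. These bounds are uniform for $|x|\le\log n$, and monotonicity extends them to all $x$. This proves (3).

The last assertion of the theorem follows from (4) and (5), because $\Phi$ is Lipschitz and $n^{-5/6}/s_0=O(\Delta_n)$. ∎

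In the remaining proofs, $\mathbf v^*$ has entries $f_0^{-1}(\rho_n-\rho-\Gamma_{0j})$, truncated at $\pm n^{-1/3}$. It is independent of $\mathcal F$. By (A3) and Lemma A5, it is admissible w.o.p. for large enough $a''$.

### Proof of Proposition 3

Write $\hat\tau_{\rm c}-\hat\tau=r^{-1}\sum_{l=1}^rT_l$, where $T_l$ is the correction computed from split $l$ alone. Given the data, the $T_l$ are independent and identically distributed. By (A13), they are $\tilde O(n^{-2/3})$. Let $\hat f=\partial_t\psi_0(\hat\tau,\hat\beta)$, which lies in $[f_0/2,2f_0]$ w.o.p. Truncate $T_l$ and $\hat f$ at these bounds.

Taylor expansion gives $\psi_{0,\rm c}=\psi_0(\hat\tau,\hat\beta)+\hat f\,r^{-1}\sum_lT_l+\tilde O(n^{-4/3})$. Consequently,
$$E(\psi_{0,\rm c}-\rho_n)^2=A_n+\frac1{2r}E\{\hat f^2(T_1-T_2)^2\}+\tilde O(n^{-11/6}),$$
where $A_n$ does not depend on $r$.

By (A15), $|\psi_{0,\rm c}-\rho_n|\le s_0\log n$ w.o.p. Integrating tail probabilities shows that $s_0^{-2}E(\psi_{0,\rm c}-\rho_n)^2$ is within $CK_n(r)\log^2n$ of $1$, up to a negligible term. Subtracting the identities for $r$ and $r'$ reduces the proposition to
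$$\liminf_{n\to\infty}n^{4/3}E(T_1-T_2)^2>0.\tag{A17}$$

Two independent splits divide each class into four cells, whose proportions tend to $1/4$ in probability. Given the splits, the local empirical processes of the cells are independent. Each converges on compact sets to a Gaussian process, by the central limit theorem for changing classes (van der Vaart and Wellner, 1996, Theorem 2.11.22). Indeed, the classes have bounded VC index. The envelopes $n^{1/6}1(|Y|\le Cn^{-1/3}\|X\|)$ have bounded second moments and are $o(n^{1/2})$. The increment variances are $O(\|h-h'\|)$ and converge by Condition 3.

Hence the processes $n^{2/3}D_{dj}(0,n^{-1/3}h)$ of the halves of split $l$ converge to $W_d\pm W_d^{(l)}$, jointly in $d$ and $l=1,2$. Here $\mathbf W=(W_0,W_1)$, $\mathbf W^{(1)}$ and $\mathbf W^{(2)}$ are independent copies.

Replacing $v$ by $0$ in (A4) and (A5) costs $\tilde O(n^{-3/4})$. Moreover, $D_{2j}(0,\hat g_j)=D_{2j}\{0,\tilde g_j(v_j^*)\}+\tilde O\{\Omega(\mathbf v^*)\}$. Lemma A4 and the negative definiteness of $H$ thus show that $n^{1/3}\hat g_j$ is tight. The argmax theorem (Kim and Pollard, 1990, Theorem 2.7) now shows that $(2n)^{2/3}f_0(T_1,T_2)$ converges in law to $(S_1,S_2)$, where
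$$S_l=W_0^{(l)}(U_l^+)-W_0^{(l)}(U_l^-),\qquad U_l^\pm=\arg\max\{Z\pm(\lambda W_0^{(l)}+W_1^{(l)})\}.$$
By Fatou's lemma, (A17) holds unless $S_1=S_2$ almost surely.

Suppose that this equality holds. Since $S_1$ and $S_2$ are conditionally independent given $\mathbf W$, $S_1$ is then a function of $\mathbf W$. For $0<\varepsilon\le1$, consider the event
$$|W_d^{(1)}(h)|\le\varepsilon(1+\|h\|)\quad\text{for all }h\text{ and }d=0,1.$$
It is independent of $\mathbf W$. It has positive probability, because a centered Gaussian measure on a separable Banach space charges every ball about zero. Here the space consists of the continuous functions that are $o(\|h\|)$ at infinity. On this event, $\|U_1^\pm\|\le C(\mathbf W)<\infty$, so $|S_1|\le2\varepsilon\{1+C(\mathbf W)\}$. Letting $\varepsilon\downarrow0$ gives $S_1=0$ almost surely.

On the other hand, $\mathbf W+\mathbf W^{(1)}$ and $\mathbf W-\mathbf W^{(1)}$ are independent and identically distributed. Hence $ES_1=E(W_0+W_0^{(1)})(U_1^+)$. This is positive by Proposition 1 applied with doubled variances, a contradiction. ∎

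### Proof of Corollary 4

Take expectations in (A14) at $\mathbf v^*$ and use (A12). This gives the first formula. By (A1),
$$\phi(\hat\beta)=\phi(\beta)+D_{20}\{v_0^*,\tilde g_0(v_0^*)\}+\tilde O\{\Omega(\mathbf v^*)\}.$$
Lemma A4 then gives $E\phi(\hat\beta)=\phi(\beta)+\kappa_2n^{-2/3}+\tilde O(\zeta_n)$. Finally, (4) and (5) imply
$$\psi_1(\hat t,\hat\beta)=\phi(\hat\beta)-\lambda\{\psi_0(\hat t,\hat\beta)-\rho\}+\tilde O(n^{-5/6}),$$
and the second formula follows. ∎

### Proof of Proposition 5

Take $w=1$ and evaluate $P_d$, $V_1$ and $\Omega$ at $\mathbf v^*$. By (A5), with the same cancellations as in (A13),
$$2^{-2/3}(\hat\phi_{0.5}-\hat\phi_{0.5,\rm cv})=\lambda P_0+P_1+\tilde O(\Omega).$$
This difference is $\tilde O(n^{-2/3})$, and all arguments of $Q$ are within $\tilde O(n^{-1/2})$ of $\phi(\beta)$. Replacing $Q$ by the identity therefore changes $\hat\psi_{1,\rm c}$ by $\tilde O(n^{-7/6})$.

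By (A2) and (A13),
$$\psi_{1,\rm c}=\hat\phi(\hat\beta;\rho_n)-e_{10}(v_0^*,0)-D_{10}(v_0^*,\hat g_0)-\lambda P_0+\tilde O(\Omega).$$
Subtraction and Lemma A5 give $\psi_{1,\rm c}-\hat\psi_{1,\rm c}=-\Gamma_{10}-V_1+\tilde O(\Omega)$.

It suffices to consider $|x_0|\le\log n$. Use the events $\mathcal E^\pm$ of (A16) with $x=x_0$. The variable $\Gamma_{10}$ is independent of $(\mathcal E^\pm,V_1,\Omega)$. After integrating it out, the joint probability lies between the two values of
$$\Phi(x_1)\Pr(\mathcal E^\pm)+\Phi'(x_1)\,s_1^{-1}E(1_{\mathcal E^\pm}V_1)+\tilde O(\Delta_n).$$

The event $\mathcal E^\pm$ differs from $\{-\Gamma_{00}\le s_0x_0\}$ with probability $\tilde O(n^{-1/6})$, and $V_1/s_1=\tilde O(n^{-1/6})$. Making this replacement in the middle term costs $\tilde O(n^{-1/3})$. Conditioning on $(\Gamma_{0j})_j$ and using (A12) then bounds that term by $\tilde O(n^{-1/3})$. Since $\Pr(\mathcal E^\pm)=\Phi(x_0)+\tilde O(\Delta_n)$, the first assertion follows.

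The second follows from $q_d=\hat\psi_{d,\rm c}-z_{\alpha_d}s_d+\tilde O(n^{-1})$. ∎

### Proof of Corollary 6

The Berry–Esseen theorem for the binomial distribution gives $\rho_n=\rho+z_\delta s_0+O(n^{-1})$. By (3),
$$\Pr\{\psi_0(\hat t,\hat\beta)\ge\rho\}=\Phi(z_\delta-\mu_n/s_0)+\tilde O(\Delta_n).$$
For $\hat\tau_{\rm c}$, we have $\mu_n=0$. For $\hat\tau$,
$$\mu_n/s_0=\kappa_0[\pi_0/\{\rho(1-\rho)\}]^{1/2}n^{-1/6}+O(n^{-1/2}),$$
and a first-order expansion of $\Phi$ has error $O(n^{-1/3})$. ∎
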